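\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xh}{\widehat{\mathrm{X}}}
\newcommand{\Xb}{\bar{\mathrm{X}}_{n}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{No Estimator Dominates the Empirical Average\\ over Log-Concave Distributions, in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

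\begin{document}
\maketitle

\begin{abstract}
We prove that the empirical average is admissible under squared error over the log-concave distributions on $\R^d$, for every dimension $d$ and sample size $n$. This remains true arbitrarily close to the Gaussian family, although Stein's phenomenon holds on that family itself. For bounded data, we show that zero excess kurtosis is the exact threshold for domination when $n\ge5$, and that an estimator which never loses more than $\eta$ to the empirical average can gain at most order $\eta^{2^{-d}}$, up to logarithms. This exponent is optimal when $n\ge d$.
\end{abstract}

\section{Introduction}
This paper asks whether any estimator, distributionally robust or not, can be guaranteed to improve on the empirical average when all we know about the data is that their distribution is well behaved.

Let $D=(X_1,\dots,X_n)$ be independent copies of $X\sim\mu$, where $\mu$ is a probability measure on $\R^d$ with finite second moment, and let $\Xb=n^{-1}\sum_kX_k$. An estimator $\Xh$ is any Borel function of $D$ with values in $\R^d$. Its excess mean squared error is
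\begin{align}
\Delta(\Xh,\mu)\equiv\E_\mu\|\Xh-\E_\mu X\|^2-\E_\mu\|\Xb-\E_\mu X\|^2,
\end{align}
where $\|\cdot\|$ is the Euclidean norm. We call $\Xh$ \emph{$\eta$-safe} on a class $\mathcal P$ if $\Delta(\Xh,\mu)\le\eta$ for all $\mu\in\mathcal P$. It \emph{dominates} $\Xb$ over $\mathcal P$ if it is $0$-safe and $\Delta(\Xh,\mu)<0$ for some $\mu\in\mathcal P$. If no estimator does so, $\Xb$ is \emph{admissible} over $\mathcal P$.

Distributionally robust optimization (DRO) is one source of candidates. For $d=1$ and $n\ge3$, \citet{kk} derive a skewness correction of $\Xb$ from a $\chi^2$-DRO problem, and show that it lowers the mean squared error at distributions with negative excess kurtosis. The weight of their correction must lie below a threshold that depends on $\mu$, and they leave the case $d>1$ open. Other distribution-dependent gains of DRO appear in \citet{ap} and \citet{gkl}. On the negative side, \citet{lam} and \citet{lw} show that, without side information, such methods cannot improve the leading term of the risk as $n\to\infty$. Those asymptotic results do not exclude domination at a fixed $n$.

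In fact, there is a classical reason to expect domination in dimension three and above. For $d\ge3$, the empirical average is inadmissible for Gaussian data \citep{stein,js}. It stays so when the covariance matrix is completely unknown, once $n$ is large enough relative to $d$ \citep{bbbcg,gleser}. The phenomenon extends to general location families \citep{brown66}, and holds simultaneously over spherically symmetric errors \citep{cfr}. \citet{fgrs} show that shrinkage is also effective for broad classes of log-concave measures, under conditions on the covariance or on a Stein kernel.

In the opposite direction, Stein's phenomenon cannot occur on finite sample spaces \citep{gutmann}, and $\Xb$ is admissible over nonparametric classes that contain all finitely supported distributions \citep{mgv}. Such arguments test an estimator against distributions concentrated on the observed sample. They are not available under log-concavity, since a log-concave distribution cannot approximate even a two-point distribution. Between the two regimes lies the following question:
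\begin{center}
\textit{Can one estimator dominate $\Xb$ over all log-concave distributions,\\ or at least over those that are nearly Gaussian?}
\end{center}
Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:gauss}) is that the answer is no in every dimension. To our knowledge this is new for every $d\ge3$.

\begin{informal}
Let $d,n\ge1$ and $\varepsilon>0$. Every estimator that differs from $\Xb$ on a set of positive Lebesgue measure is strictly worse than $\Xb$ at some compactly supported log-concave distribution within total variation distance $\varepsilon$ of a Gaussian.
\end{informal}

Thus, with unknown covariance, Stein's phenomenon is destroyed by arbitrarily small departures from normality that involve no outliers, heavy tails or multiple modes. The result also shows that the kurtosis condition of \citet{kk} cannot be relaxed by any choice of estimator, in any dimension (Theorem \ref{thm:kurt}).

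\begin{informal}
Let $d\ge1$ and $n\ge5$. Over the densities on a cube whose one-dimensional marginals all have excess kurtosis at most $\kappa$, the empirical average is admissible if and only if $\kappa>0$.
\end{informal}

Finally, we determine how much can be gained if a small loss is tolerated (Theorem \ref{thm:price}).

\begin{informal}
Let $n\ge d$. Among estimators that are $\eta$-safe on the log-concave distributions inside a cube, the largest gain over $\Xb$ at any fixed such distribution is of order $\eta^{2^{-d}}$ as $\eta\to0$, up to a logarithmic factor.
\end{informal}

Our starting point is classical: along an exponential family, domination is a differential inequality \citep{hl,karlin,brown71,bh}. A single family cannot be expected to suffice for $d\ge3$, as the Gaussian location family shows. We use many families, each Gaussian in the middle of a random box and nearly a product of exponential distributions at its boundary. The two regimes are joined by a maximum of convex potentials, a device familiar from mass estimates for Monge--Amp\`ere and Hessian measures (see, e.g., \citealp{tw}). The new step is an inequality that compares an estimator's behavior at resolutions $1/R$ and $1/R^2$. Applying it $d+1$ times proves admissibility. Proofs are collected in the two appendices.

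\section{The gain over the empirical average as a flux}\label{sec:flux}
Let $\Omega=(-1,1)^d$ and $Q_s=[-s,s]^d$. We write $\LC$ for the class of probability measures that have a log-concave Lebesgue density and compact support in $\Omega$. Translation and dilation transfer our results to any other open cube. We first record the standard identity behind the differential inequality.

\begin{lemma}[Excess risk as a divergence]\label{lem:div}
Let $\mu$ have bounded support, let $\E_\mu\|g(D)\|^2<\infty$, and define the tilts $\mathrm d\mu_t(y)\propto e^{\langle t,y\rangle}\mathrm d\mu(y)$, $t\in\R^d$. Then $t\mapsto\E_{\mu_t}g$ is smooth, and
\begin{align}
\Delta(\Xb+g,\mu_t)-\E_{\mu_t}\|g\|^2=2\,\E_{\mu_t}\langle\Xb-\E_{\mu_t}X,g\rangle=\frac2n\dv_t\E_{\mu_t}g.\label{eq:div}
\end{align}
\end{lemma}

For the rest of this section we make the following assumption.

\begin{assumption}\label{as}
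The estimator $\Xh=\Xb+g$ is $\eta$-safe on $\LC$, where $0\le\eta\le1$.
\end{assumption}

No continuity, symmetry or equivariance is required of $g$. Define
\[
\Gamma(\mu)\equiv\eta-2\,\E_\mu\langle\Xb-\E_\mu X,g\rangle=\eta-\Delta(\Xh,\mu)+\E_\mu\|g\|^2 .
\]
On $\LC$, the mean squared errors of $\Xb$ and $\Xh$ are at most $d$ and $d+1$. Hence, for all $\mu\in\LC$,
\begin{align}
\E_\mu\|g\|^2\le4d+2,\qquad \E_\mu\|g\|^2\le\Gamma(\mu),\qquad-\Delta(\Xh,\mu)\le\Gamma(\mu).\label{eq:basic}
\end{align}
By Lemma \ref{lem:div}, the integral of $\Gamma-\eta$ over a box of tilts is a flux through the boundary of that box. We now construct families for which this flux is small.

Fix $1/2\le s<s'<1$ and put $h=(s'-s)/2$. Let $P=\prod_{i=1}^d[-b_i^-,b_i^+]$ be a random box, where the $2d$ numbers $b_i^\pm$ are independent and uniform on $[s+h,s']$. For $y\in P$, let $\rho_P(y)$ be the distance from $y$ to $\partial P$, which is a concave function on $P$. Given $L\ge2$ and a continuous convex function $W:[-1,1]^d\to[0,L]$, set
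\begin{align}
V(y)=\max\Big\{W(y),\ L-\frac Lh\rho_P(y)\Big\},\qquad p_{P,t}(y)=\frac{e^{\langle t,y\rangle-V(y)}\mathbf 1_P(y)}{\int_Pe^{\langle t,z\rangle-V(z)}\dd z}.\label{eq:family}
\end{align}
The potential $V$ is convex on $P$, so the measure $\mu_{P,t}$ with density $p_{P,t}$ belongs to $\LC$ for every $t\in\R^d$. Moreover, $V=W$ on $Q_s$, whereas $V=L$ on $\partial P$. We let $t$ range over
\[
B=[-\Lambda,\Lambda]^d,\qquad\Lambda=2L/h .
\]
For $t\in\partial B$, the measure $\mu_{P,t}$ is pressed against a face of $P$, where $W$ has little influence.

To measure the size of $g$, consider a sample $x=(x_1,\dots,x_n)\in\Omega^n$ and let $r_i(x)=\max_kx_{k,i}-\min_kx_{k,i}$ be its range in coordinate $i$. For $R\ge2$, define
\begin{align}
v_R(x)=\prod_{i=1}^d\Big(r_i(x)+\frac1R\Big),\qquad A_s(R)=\int_{Q_s^n}\frac{\|g(x)\|^2}{v_R(x)^{n+1}}\dd x .
\end{align}
Thus $v_R(x)$ is the volume of the bounding box of the sample, seen at resolution $1/R$. Since $v_R\le3^d$,
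\begin{align}
\int_{Q_s^n}\|g\|^2\dd x\le3^{d(n+1)}A_s(R).\label{eq:L2}
\end{align}
Below, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,n,s,s'$. In particular, they never depend on $g$, $\eta$, $W$, $P$, $L$ or $R$.

\begin{lemma}[Flux through a random box]\label{lem:flux}
Under Assumption \ref{as}, for all $L$ and $W$ as above,
\[
\E_P\int_B\Gamma(\mu_{P,t})\dd t\le C\Big(\eta L^d+\frac{(\log L)^{d/2}}{L}\sqrt{A_{s'}(L)}\Big),
\]
where $\E_P$ denotes expectation over the random box.
\end{lemma}

The right-hand side does not depend on $W$. We may therefore take $W$ to be any diagonal quadratic form with curvatures between $1$ and a constant multiple of $L$. Such choices probe $g$ on all samples whose ranges are resolved at scale $L^{-1/2}$, which leads to the central estimate.

\begin{lemma}[Two-scale inequality]\label{lem:two}
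Under Assumption \ref{as}, for all $R\ge2$ we have $A_s(R)\le C(\log R)^dR^{2d}$ and
\begin{align}
A_s(R)\le C(\log R)^{3d/2}\Big(\eta R^{2d}+R^{-2}\sqrt{A_{s'}(R^2)}\Big).\label{eq:two}
\end{align}
\end{lemma}

Suppose that $\eta=0$ and that $A_{s'}(R)$ grows at most like $R^a$. Squaring the argument and taking the square root have opposite effects on the exponent, so (\ref{eq:two}) says that $A_s(R)$ grows at most like $R^{a-2}$, up to logarithms. The only cost is a slightly smaller cube, and the step can be repeated.

\begin{proposition}[Size of a safe correction]\label{prop:size}
Under Assumption \ref{as}, for every $s\in[1/2,1)$ there is $C=C(d,n,s)$ such that, for all $R\ge2$,
\begin{align}
A_s(R)\le C(\log R)^{3d}\Big(R^{-2}+\sum_{j=0}^d\eta^{2^{-j}}R^{2(d-j)}\Big).\label{eq:size}
\end{align}
\end{proposition}

\section{Admissibility of the empirical average in every dimension}\label{sec:adm}
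For $\eta=0$, the right-hand side of (\ref{eq:size}) vanishes as $R\to\infty$. This gives our main theorem.

\begin{theorem}[Admissibility under log-concavity]\label{thm:main}
Let $d,n\ge1$. If $\Xh$ is $0$-safe on $\LC$, then $\Xh=\Xb$ Lebesgue-almost everywhere on $\Omega^n$. Consequently, $\Xb$ is admissible over $\LC$. It is also admissible over every class of absolutely continuous distributions on $\R^d$ with finite second moment that contains all compactly supported log-concave densities.
\end{theorem}

The measures (\ref{eq:family}) can be far from Gaussian. However, Theorem \ref{thm:main} holds for every sample size, so we may apply it to estimators that first average the data in batches. For $M\ge1$, let $\LC_M$ be the class of distributions of $M^{-1}(Y_1+\dots+Y_M)$, where the $Y_j$ are independent with a common distribution in $\LC$. Convolution preserves log-concavity \citep{prekopa}, so $\LC_M\subseteq\LC_1=\LC$.

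\begin{corollary}[Admissibility near the Gaussian family]\label{cor:gauss}
Let $d,n,M\ge1$. If $\Xh$ is $0$-safe on $\LC_M$, then $\Xh=\Xb$ almost everywhere on $\Omega^n$. Moreover, for every $\varepsilon>0$ there is $M=M(d,\varepsilon)$ such that every $\mu\in\LC_M$ has the following two properties:
\begin{enumerate}
\item[(i)] $\mu$ is within total variation distance $\varepsilon$ of the Gaussian with the same mean and covariance;
\item[(ii)] for every $u\ne0$, the excess kurtosis of $\langle u,X\rangle$ lies in $[-\varepsilon,\varepsilon]$.
\end{enumerate}
\end{corollary}

A Gaussian model is usually justified by viewing each observation as an average of many small independent effects. By Corollary \ref{cor:gauss}, applied to arbitrarily large cubes, the empirical average is admissible for any finite number $M$ of log-concave effects with an unknown common distribution. The domination found by \citet{gleser} appears only in the limit $M=\infty$.

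The same conclusion holds for constrained stochastic programs in which the uncertainty enters linearly. Let $\Theta\subseteq\R^p$ be nonempty, closed and convex, let $\psi:\Theta\to\R$ be continuous and strongly convex, and let $H\in\R^{d\times p}$. The cost $J(\theta,y)=\psi(\theta)-\langle H\theta,y\rangle$ has population objective $J(\cdot,\E_\mu X)$, and the sample average approximation is $\theta_n=\operatorname{argmin}_{\theta\in\Theta}J(\theta,\Xb)$.

\begin{corollary}[Admissibility of the sample average approximation]\label{cor:saa}
Let $d,n,M\ge1$. Suppose that a Borel rule $\widehat\theta:\Omega^n\to\Theta$ satisfies
\[
\E_\mu J(\widehat\theta,\E_\mu X)\le\E_\mu J(\theta_n,\E_\mu X)\qquad\text{for all }\mu\in\LC_M .
\]
Then $\widehat\theta=\theta_n$ almost everywhere on $\Omega^n$.
\end{corollary}

This covers every DRO rule, whatever its uncertainty set and however its radius is tuned from the data. In the Gaussian model, by comparison, \citet{bns} prove admissibility for $\psi=\|\cdot\|^2/2$ and $H=I$ when $\Theta$ is a ball, or a box with $d\le4$, while it fails for $\Theta=\R^d$ with $d\ge3$.

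\section{Zero excess kurtosis as the exact threshold}\label{sec:kurt}
For $\kappa\in\R$, let $\mathcal K_\kappa$ be the class of absolutely continuous distributions on $\Omega$ such that $\langle u,X\rangle$ has excess kurtosis at most $\kappa$ for all $u\ne0$. If $\kappa>0$, this class contains some $\LC_M$. For $\kappa\le0$ we need a correction whose weight does not depend on the distribution. We use the polynomial
\begin{align}
U(z_1,\dots,z_5)={}&z_4z_5(z_1-z_2)^2(z_1-z_3)-\tfrac14z_5(z_1-z_2)^2(z_3-z_4)^2\nonumber\\
&-\tfrac1{15}(z_1-z_2)^4(z_1-z_3).\label{eq:U}
\end{align}
The first term is a weighted version of the skewness correction of \citet{kk}. The other two provide a gain that persists at zero excess kurtosis and pays for the second moment of the correction.

\begin{theorem}[Kurtosis threshold]\label{thm:kurt}
Let $d\ge1$, and let $\kappa$ be such that $\mathcal K_\kappa$ is nonempty.
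\begin{enumerate}
\item[(a)] If $\kappa>0$, then $\Xb$ is admissible over $\mathcal K_\kappa$ for every $n\ge1$. The same holds with $\R^d$ in place of $\Omega$.
\item[(b)] If $\kappa\le0$ and $n\ge5$, let $g_i(D)=U(X_{1,i},\dots,X_{5,i})/(15^3n)$ for $i=1,\dots,d$. Then, for every $\mu\in\mathcal K_\kappa$,
\[
\Delta(\Xb+g,\mu)\le-\frac1{15^4n^2}\sum_{i=1}^d\E_\mu(X_{1,i}-\E_\mu X_{1,i})^6<0 .
\]
\end{enumerate}
\end{theorem}

For bounded data and $n\ge5$, domination under a kurtosis bound is therefore decided by the sign of that bound alone. The dimension plays no role.

\section{The largest gain for a given worst-case loss}\label{sec:price}
The dimension reappears when we ask how nearly $\Xb$ can be dominated. For $\mu\in\LC_M$, define
\[
\mathrm G_M(\eta,\mu)\equiv\sup\big\{-\Delta(\Xh,\mu)\ :\ \Xh\text{ is $\eta$-safe on }\LC_M\big\}.
\]
Proposition \ref{prop:size} suggests that each dimension contributes one square root of $\eta$. The following estimator shows that this does happen.

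For $1\le k\le d$, let $\omega_k$ be the Gram determinant of $X_2-X_1,\dots,X_k-X_1$, and let $\Pi_k$ be the projection onto the orthogonal complement of their span. By convention, $\omega_1=1$ and $\Pi_1=I$. Set
\begin{align}
\xi_k=\frac{\omega_k}{k!}\,\Pi_kX_1 .
\end{align}
Here $\Pi_kX_1$ is the point nearest to the origin in the affine hull of $X_1,\dots,X_k$. Subtracting $\xi_k$ thus shrinks the estimate only in the directions orthogonal to that hull.

\begin{proposition}[A cascade of shrinkage corrections]\label{prop:cascade}
Let $n\ge d$. There is $C_0=C_0(d)\ge1$ such that, for every $\eta>0$, the estimator
\[
\Xh_\eta=\Xb-\frac1{nC_0}\sum_{k=1}^d\eta^{2^{-k}}\xi_k
\]
satisfies, for every probability measure $\mu$ on $\Omega$ with covariance matrix $\Sigma$,
\[
\Delta(\Xh_\eta,\mu)\le\eta-\frac{2d}{n^2C_0}\,\eta^{2^{-d}}\det\Sigma .
\]
\end{proposition}

Let $e_k(\Sigma)$ be the sum of the principal $k\times k$ minors of $\Sigma$, with $e_0=1$. Up to constants, subtracting $\xi_k$ with weight $\epsilon$ gains $\epsilon\,e_k(\Sigma)$ and costs at most $\epsilon^2e_{k-1}(\Sigma)$. The gain at each level therefore pays for a much larger weight at the next, and only the first level is charged to $\eta$. No estimator does substantially better.

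\begin{theorem}[Sharp trade-off between gain and loss]\label{thm:price}
Let $d,n,M\ge1$ and $\mu\in\LC_M$. There are $c,C>0$, depending on $d,n,M,\mu$, such that for all sufficiently small $\eta>0$,
\[
\mathrm G_M(\eta,\mu)\le C\,\eta^{2^{-d}}\big(\log(1/\eta)\big)^{4d},
\]
and, if $n\ge d$,
\[
\mathrm G_M(\eta,\mu)\ge c\,\eta^{2^{-d}} .
\]
\end{theorem}

Equivalently, for fixed $n\ge d$, a small gain $\gamma$ at one distribution forces a loss of order $\gamma^{2^d}$ at another, up to logarithms, and no larger loss is needed. Exact domination is impossible in every dimension, but the exponent of the unavoidable loss doubles with each additional coordinate.

Like the Gaussian family of \citet{gleser}, our classes place no bound on the condition number of $\Sigma$, and this is necessary. For $\mu\in\LC$, the comparability of the moments of log-concave measures \citep{borell} gives $\E_\mu\|\xi_2\|^2\le C(\tr\Sigma)^2$. If $d\ge2$ and the condition number is bounded, this is at most a constant times $e_2(\Sigma)$. By (\ref{eq:div}) and (\ref{eq:xi}) below, $\Xb-\epsilon\xi_2$ then dominates $\Xb$ for $n\ge2$ and small $\epsilon>0$.

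\section{Conclusion and future work}
We showed that no estimator dominates the empirical average over log-concave distributions, even nearly Gaussian ones, in any dimension and for any sample size. For bounded data, this identifies the kurtosis condition of \citet{kk} as the exact boundary of uniform improvement. The same argument gives the optimal exponent $2^{-d}$ in the trade-off between gain and worst-case loss.

Our trade-off is a fixed-sample statement. We have not determined how its constants depend on $n$, whether its logarithmic factor is needed, or what the exponent is for $n<d$. We also leave open whether $\Xb$ is admissible for $d\ge3$ in the borderline case $\kappa=0$ when the support is unrestricted.

\appendix
\section{Appendix A (Proofs of Section \ref{sec:flux})}

\begin{proof}[Proof of Lemma \ref{lem:div}]
The first equality in (\ref{eq:div}) follows by expanding the square. For the second, write
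\[
\E_{\mu_t}g=\frac{\E_\mu\big[g\,e^{n\langle t,\Xb\rangle}\big]}{\big(\E_\mu e^{\langle t,X\rangle}\big)^n}.
\]
The support is bounded and $g$ is integrable, so we may differentiate under the expectations any number of times. The gradient in $t$ of the log-likelihood ratio is $n(\Xb-\E_{\mu_t}X)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flux}]
Write $p^{\otimes n}_{P,t}(x)=\prod_kp_{P,t}(x_k)$. For each $P$, Lemma \ref{lem:div} and the divergence theorem give
\begin{align}
\int_B\Gamma(\mu_{P,t})\dd t\le\eta(2\Lambda)^d+\frac2n\int_{Q_{s'}^n}\|g(x)\|\int_{\partial B}p_{P,t}^{\otimes n}(x)\dd S(t)\dd x,\label{eq:gauss}
\end{align}
where $S$ is surface measure.

\emph{Step 1: the density for $t\in\partial B$.} Fix $t\in B$ with $|t_j|=\Lambda$ for some $j$. Put $\delta_i(y)=b_i^+-y_i$ if $t_i\ge0$, and $\delta_i(y)=y_i+b_i^-$ otherwise. On $P$, the density $p_{P,t}$ is proportional to
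\[
e^{L-V(y)}\prod_ie^{-|t_i|\delta_i(y)} .
\]
Since $W\le L$ and $0\le\rho_P\le\delta_j$ on $P$, we have
\[
0\le L-V(y)\le\frac Lh\,\delta_j(y)=\frac{|t_j|}2\,\delta_j(y).
\]
Every side of $P$ has length at least $1$, and $\int_0^1e^{-\tau u}\dd u\ge1/(1+\tau)$ for $\tau\ge0$. The normalizing constant is therefore at least $\prod_i(1+|t_i|)^{-1}$, and
\begin{align}
p_{P,t}(y)\le\mathbf 1_P(y)\prod_{i=1}^d(1+|t_i|)\,e^{-|t_i|\delta_i(y)/2}.\label{eq:face}
\end{align}

\emph{Step 2: averaging over the box.} Fix also $x\in Q_{s'}^n$, and let $u_i=\min_k\delta_i(x_k)$. If $x\in P^n$, then $u_i\ge0$ and
\[
\sum_k\delta_i(x_k)\ge\max_k\delta_i(x_k)=u_i+r_i(x).
\]
As functions of $P$, the variables $u_1,\dots,u_d$ are independent, and each is uniform on an interval of length $h$. Hence
\[
\E_P\big[\mathbf 1_{\{u_i\ge0\}}e^{-|t_i|u_i/2}\big]\le\min\Big\{1,\frac2{h|t_i|}\Big\}\le\frac C{1+|t_i|}.
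\]
Put $w_i=r_i(x)+1/L\in(0,3]$. Since $|t_i|/(2L)\le1/h$, replacing $r_i(x)$ by $w_i$ in the exponent costs only a constant factor. Thus (\ref{eq:face}) yields
\begin{align}
\E_P\,p_{P,t}^{\otimes n}(x)\le C\prod_{i=1}^d(1+|t_i|)^{n-1}e^{-|t_i|w_i/2}.\label{eq:avg}
\end{align}

\emph{Step 3: integration over $\partial B$.} For $0<w\le3$,
\[
\int_\R(1+|\tau|)^{n-1}e^{-|\tau|w/2}\dd\tau\le Cw^{-n},\qquad(1+\Lambda)^{n-1}e^{-\Lambda w/2}\le C\Lambda^{-1}w^{-n}.
\]
The second bound holds because $\Lambda\ge1$ and $z^ne^{-z/2}$ is bounded on $[0,\infty)$. On each of the two faces $|t_j|=\Lambda$, apply the second bound to the $j$th factor of (\ref{eq:avg}) and the first bound to the other factors. Summing over the $2d$ faces gives
\[
\E_P\int_{\partial B}p_{P,t}^{\otimes n}(x)\dd S(t)\le\frac CL\,v_L(x)^{-n}.
\]
By the Cauchy--Schwarz inequality,
\[
\int_{Q_{s'}^n}\|g\|\,v_L^{-n}\dd x\le\sqrt{A_{s'}(L)}\,\Big(\int_{\Omega^n}v_L^{1-n}\dd x\Big)^{1/2}.
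\]
For $n=1$ the last integral is a constant. For $n\ge2$, the image of Lebesgue measure on $[-1,1]^n$ under the range map has density $n(n-1)r^{n-2}(2-r)$ on $[0,2]$. The integral factorizes over the $d$ coordinates, so it is at most
\[
\Big(C\int_0^2\frac{r^{n-2}}{(r+1/L)^{n-1}}\dd r\Big)^d\le C(\log L)^d .
\]
Taking $\E_P$ in (\ref{eq:gauss}) and inserting these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
For $T=(T_1,\dots,T_d)$, where each $T_i$ is a power of two in $[1,3R]$, let
\[
S_T=\Big\{x\in Q_s^n\ :\ \frac3{2T_i}<r_i(x)+\frac1R\le\frac3{T_i}\ \text{ for all }i\Big\}.
\]
These sets partition $Q_s^n$, and there are at most $C(\log R)^d$ of them. On $S_T$ we have $T_ir_i\le3$ for all $i$, and $v_R^{-1}\le\prod_iT_i$.

Fix $T$, and use the family (\ref{eq:family}) with
\[
W(y)=\frac12\sum_iT_i^2y_i^2,\qquad L=9dR^2 .
\]
Since $V\ge W$ on $P$, the denominator in (\ref{eq:family}) is at most $\int_{\R^d}e^{\langle t,z\rangle-W(z)}\dd z$. Since $V=W$ on $Q_s$, it follows that
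\[
p_{P,t}(y)\ge\prod_{i=1}^d\frac{T_i}{\sqrt{2\pi}}\exp\Big(-\frac12\big(T_iy_i-t_i/T_i\big)^2\Big),\qquad y\in Q_s .
\]
Given $x\in S_T$, consider the tilts with $|t_i-T_i^2x_{1,i}|\le T_i$ for all $i$. They form a set of volume $\prod_i2T_i$. This set lies in $B$, because $|t_i|\le2T_i^2\le18R^2\le\Lambda$. For such tilts,
\[
|T_ix_{k,i}-t_i/T_i|\le T_ir_i(x)+1\le4\qquad\text{for all }k,i .
\]
Consequently,
\[
\int_Bp_{P,t}^{\otimes n}(x)\dd t\ge c\prod_iT_i^{n+1}\ge c\,v_R(x)^{-(n+1)}.
\]
Multiplying by $\|g(x)\|^2$ and integrating over $S_T$, we obtain, for every $P$,
\begin{align}
\int_{S_T}\|g\|^2v_R^{-(n+1)}\dd x\le C\int_B\E_{\mu_{P,t}}\|g\|^2\dd t.\label{eq:cell}
\end{align}
By the first bound in (\ref{eq:basic}), the right-hand side is at most $CR^{2d}$. Summing over $T$ proves the first claim.

For the second claim, bound the integrand on the right of (\ref{eq:cell}) by $\Gamma(\mu_{P,t})$, average over $P$, and apply Lemma \ref{lem:flux}. Since $v_L\ge(9d)^{-d}v_{R^2}$, we have $A_{s'}(L)\le CA_{s'}(R^2)$. The left-hand side of (\ref{eq:cell}) is therefore at most
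\[
C\Big(\eta R^{2d}+(\log R)^{d/2}R^{-2}\sqrt{A_{s'}(R^2)}\Big).
\]
Summing over $T$ gives (\ref{eq:two}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
We show by induction on $k\ge0$ that, for every $s\in[1/2,1)$, there is $C=C(d,n,s,k)$ with
\begin{align}
A_s(R)\le C(\log R)^{3d}\Big(R^{2(d-k)}+\sum_{j=0}^{k-1}\eta^{2^{-j}}R^{2(d-j)}\Big),\qquad R\ge2.\label{eq:ind}
\end{align}
The case $k=0$ follows from the first claim of Lemma \ref{lem:two}. Assume (\ref{eq:ind}) for some $k$. Given $s$, apply it with $s'=(1+s)/2$ and with $R^2$ in place of $R$. By subadditivity of the square root,
\[
R^{-2}\sqrt{A_{s'}(R^2)}\le C(\log R)^{3d/2}\Big(R^{2(d-k-1)}+\sum_{j=0}^{k-1}\eta^{2^{-j-1}}R^{2(d-j-1)}\Big).
\]
Substituting into (\ref{eq:two}) gives (\ref{eq:ind}) for $k+1$. The case $k=d+1$ is (\ref{eq:size}).
\end{proof}

\section{Appendix B (Proofs of Sections \ref{sec:adm}, \ref{sec:kurt}, \ref{sec:price})}

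\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $g=\Xh-\Xb$. By (\ref{eq:L2}) and Proposition \ref{prop:size} with $\eta=0$,
\[
\int_{Q_s^n}\|g\|^2\dd x\le C(\log R)^{3d}R^{-2}\qquad\text{for all }R\ge2 .
\]
Letting $R\to\infty$ and then $s\uparrow1$ shows that $g=0$ almost everywhere on $\Omega^n$. Hence $\Delta(\Xh,\mu)=0$ for every absolutely continuous $\mu$ on $\Omega$.

Now let $\Xh$ be $0$-safe on all compactly supported log-concave densities. For every integer $a\ge1$, the estimator $x\mapsto a^{-1}\Xh(ax)$ is $0$-safe on $\LC$. Thus $\Xh=\Xb$ almost everywhere on $(\R^d)^n$, and $\Xh$ has no strict gain at any absolutely continuous distribution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Let $\pi:\Omega^{nM}\to\Omega^n$ replace $n$ consecutive batches of size $M$ by their averages. For $\nu\in\LC$, let $\nu^{(M)}\in\LC_M$ be the distribution of one batch average. The average of the batch averages is the average of all $nM$ observations, so
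\begin{align}
\Delta(\Xh\circ\pi,\nu)=\Delta(\Xh,\nu^{(M)}),\label{eq:batch}
\end{align}
where the left-hand side refers to sample size $nM$. Theorem \ref{thm:main} then gives $(\Xh-\Xb)\circ\pi=0$ almost everywhere on $\Omega^{nM}$. The image of Lebesgue measure under $\pi$ has a density that is positive on $\Omega^n$. Therefore $\Xh=\Xb$ almost everywhere on $\Omega^n$.

One-dimensional marginals of log-concave measures are log-concave \citep{prekopa}, and their kurtosis is at most a universal constant $K_0$ \citep{borell}. Averaging $M$ independent copies divides the excess kurtosis by $M$, so it lies in $[-2/M,K_0/M]$. This proves (ii) for all large $M$.

Suppose that (i) fails for some $\nu_j^{(M_j)}$ with $M_j\to\infty$. Total variation distance is invariant under invertible affine maps, so we may standardize each of these measures to have mean zero and identity covariance. They are then the laws of normalized sums of isotropic vectors whose fourth moments in each direction are at most $K_0$. By Lyapunov's central limit theorem, they converge weakly to the standard Gaussian. Log-concave densities that converge weakly to a density also converge to it in total variation \citep[Proposition 2]{cs}. This is a contradiction, so (i) holds for all large $M$.
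\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:saa}]
Let $\alpha>0$ be the modulus of strong convexity of $\psi$, and write $m=\E_\mu X$ and $\zeta=\widehat\theta-\theta_n$. The minimizer $\theta_n$ is a continuous function of $\Xb\in\R^d$, so $J(\theta_n,m)$ is bounded on $\Omega^n$. By strong convexity and the optimality of $\theta_n$,
\begin{align*}
J(\widehat\theta,m)-J(\theta_n,m)&=J(\widehat\theta,\Xb)-J(\theta_n,\Xb)+\langle H\zeta,\Xb-m\rangle\\
&\ge\frac\alpha2\|\zeta\|^2+\langle H\zeta,\Xb-m\rangle .
\end{align*}
Choose $\lambda>0$ with $\lambda\|H\|_{\mathrm{op}}^2\le\alpha/2$, and put $g=\lambda H\zeta$. Then $\|g\|^2\le\lambda\alpha\|\zeta\|^2/2$. Multiplying the last display by $2\lambda$ and taking expectations gives
\[
0\ge\frac{\lambda\alpha}2\,\E_\mu\|\zeta\|^2+\Delta(\Xb+g,\mu),\qquad\mu\in\LC_M .
\]
So $\Xb+g$ is $0$-safe on $\LC_M$, and $g=0$ almost everywhere by Corollary \ref{cor:gauss}. The same inequality now gives $\E_\mu\|\zeta\|^2=0$ for all $\mu\in\LC_M$. Take $\mu=\nu^{(M)}$ with $\nu$ uniform on $Q_s$, and let $s\uparrow1$.
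\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kurt}]
(a) By Corollary \ref{cor:gauss}, $\LC_M\subseteq\mathcal K_\kappa$ for some $M$. An estimator that is $0$-safe on $\mathcal K_\kappa$ therefore equals $\Xb$ almost everywhere on $\Omega^n$. For $\R^d$, apply this to the dilated estimators, as in the proof of Theorem \ref{thm:main}.

(b) The excess risk is a sum over coordinates, so it suffices to treat $d=1$. Let $a$ be the mean and $m_j$ the $j$th central moment. Expanding in centered variables gives
\[
\E(X_1-X_2)^2(X_1-X_3)=m_3,\qquad\E(X_1-X_2)^4(X_1-X_3)=m_5+2m_2m_3 .
\]
Hence
\[
\E U=a^2m_3-am_2^2-\tfrac1{15}(m_5+2m_2m_3).
\]
Let a prime denote the derivative along the tilts $\mu_t$ at $t=0$. Then $a'=m_2$ and $m_j'=m_{j+1}-jm_{j-1}m_2$, where $m_1=0$. Using $m_4\le3m_2^2$, we find
\begin{align*}
(a^2m_3-am_2^2)'&=a^2(m_4-3m_2^2)-m_2^3\le-m_2^3,\\
(m_5+2m_2m_3)'&=m_6-3m_2m_4+2m_3^2-6m_2^3\ge m_6-15m_2^3 .
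\end{align*}
Therefore $(\E U)'\le-m_6/15$.

Each difference $X_k-X_l$ has $L^6$ norm at most $2m_6^{1/6}$. By H\"older's inequality, a product of three such differences has $L^2$ norm at most $8\sqrt{m_6}$. We bound the remaining factors in (\ref{eq:U}) using $|X_k|\le1$, and obtain
\[
(\E U^2)^{1/2}\le8\big(1+\tfrac12+\tfrac4{15}\big)\sqrt{m_6}\le15\sqrt{m_6}.
\]
With $\lambda=1/(15^3n)$, Lemma \ref{lem:div} gives
\[
\Delta(\Xb+\lambda U,\mu)\le\Big(15^2\lambda^2-\frac{2\lambda}{15n}\Big)m_6=-\frac{m_6}{15^4n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cascade}]
We first show that, for $1\le k\le d$ and a constant $C=C(d)$,
\begin{align}
\dv_t\E_{\mu_t}\xi_k\big|_{t=0}=k\,e_k(\Sigma),\qquad\E_\mu\|\xi_k\|^2\le C\,e_{k-1}(\Sigma).\label{eq:xi}
\end{align}
Let $m=\E_\mu X$. Let $N_k(\Sigma)$ be the sum, over all $I\subseteq\{1,\dots,d\}$ with $|I|=k$, of the cofactor matrices of the principal submatrices $\Sigma_{II}$, each padded with zeros to size $d\times d$. In particular, $N_1=I$. The matrix determinant lemma and the cofactor expansion give
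\begin{gather}
e_k(\Sigma+zz^\top)=e_k(\Sigma)+z^\top N_k(\Sigma)z,\nonumber\\
\tr\big(N_k(\Sigma)\Sigma\big)=k\,e_k(\Sigma),\qquad\tr N_k(\Sigma)=(d-k+1)\,e_{k-1}(\Sigma).\label{eq:newton}
\end{gather}

If $Z_1,\dots,Z_k$ are independent copies of a bounded vector $Z\in\R^k$, expanding the determinants shows that $\E\det(Z_1,\dots,Z_k)^2=k!\det\E ZZ^\top$. By the Cauchy--Binet formula, the Gram determinant of $k$ independent copies of a bounded vector $Y\in\R^d$ therefore has expectation $k!\,e_k(\E YY^\top)$. The Gram determinant of $X_1+z,\dots,X_k+z$ equals $\omega_k\|\Pi_k(X_1+z)\|^2$. Thus, for all $z\in\R^d$,
\[
\frac1{k!}\,\E_\mu\big[\omega_k\|\Pi_k(X_1+z)\|^2\big]=e_k(\Sigma)+(m+z)^\top N_k(\Sigma)(m+z).
\]
Comparing the linear and the quadratic terms in $z$ gives
\[
\E_\mu\xi_k=N_k(\Sigma)m,\qquad\E_\mu[\omega_k\Pi_k]=k!\,N_k(\Sigma).
\]
Whenever $\omega_k>0$ we have $\tr\Pi_k=d-k+1$. Taking traces therefore gives $\E_\mu\omega_k=k!\,e_{k-1}(\Sigma)$. Since $\omega_k$ and $X_1$ are bounded, $\|\xi_k\|^2\le C\omega_k$. This proves the second part of (\ref{eq:xi}).

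Along the tilts, the covariance $\Sigma_t$ is the Jacobian of the mean $m_t$. For each $I$, the symmetric matrix $(\Sigma_t)_{II}$ is thus the Jacobian of $t_I\mapsto(m_t)_I$. By Piola's identity, the cofactor matrix of a Jacobian has divergence-free rows. Hence $\sum_i\partial_{t_i}N_k(\Sigma_t)_{ij}=0$ for every $j$, which is the classical divergence identity for Newton tensors \citep{reilly}. By (\ref{eq:newton}),
\[
\dv_t\big(N_k(\Sigma_t)m_t\big)=\tr\big(N_k(\Sigma_t)\Sigma_t\big)=k\,e_k(\Sigma_t),
\]
which proves the first part of (\ref{eq:xi}).

By Lemma \ref{lem:div} and (\ref{eq:xi}), there is $C_0=C_0(d)\ge1$ such that, for all $\epsilon_1,\dots,\epsilon_d\ge0$,
\[
\Delta\Big(\Xb-\sum_{k=1}^d\epsilon_k\xi_k,\ \mu\Big)\le C_0\sum_{k=1}^d\epsilon_k^2\,e_{k-1}(\Sigma)-\frac2n\sum_{k=1}^dk\,\epsilon_k\,e_k(\Sigma).
\]
Take $\epsilon_k=\eta^{2^{-k}}/(nC_0)$. Then $C_0\epsilon_1^2\le\eta$, and $C_0\epsilon_k^2=\epsilon_{k-1}/n$ for $k\ge2$. The coefficients of $e_1(\Sigma),\dots,e_{d-1}(\Sigma)$ on the right are therefore negative, and these terms can be dropped. Since $e_d(\Sigma)=\det\Sigma$, the claim follows.
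\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
The lower bound follows from Proposition \ref{prop:cascade}, because $\det\Sigma>0$ and $\eta=o(\eta^{2^{-d}})$ as $\eta\to0$.

For the upper bound, (\ref{eq:batch}) reduces the problem to $M=1$, with $nM$ in place of $n$. So let $\mu\in\LC$, and let $\Xh=\Xb+g$ satisfy Assumption \ref{as}. Choose $1/2\le s<s'<1$ such that $\mu$ is supported in $Q_s$. In this proof, constants may also depend on $\mu$. Put $\beta=\eta^{2^{-d}}$ and $\ell=\log(1/\beta)$, and assume $0<\beta\le1/4$. By (\ref{eq:basic}), it suffices to show that $\Gamma(\mu)\le C\beta\ell^{4d}$.

\emph{Step 1: two choices of resolution.} Setting $i=d-j$ in Proposition \ref{prop:size} gives
\[
A_{s'}(R)\le C(\log R)^{3d}\Big(R^{-2}+\sum_{i=0}^d\beta^{2^i}R^{2i}\Big).
\]
We use this with $R=\beta^{-1/2}$ and with $R=L\equiv2\sqrt d/\beta$. For integers $i\ge0$ we have $2^i\ge i+1$ and $2^i\ge2i$. Together with (\ref{eq:L2}), this yields
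\begin{align}
\int_{Q_{s'}^n}\|g\|^2\dd x\le C\beta\ell^{3d},\qquad A_{s'}(L)\le C\ell^{3d}.\label{eq:twoR}
\end{align}
Also $\eta L^d\le C\beta^{2^d-d}\le C\beta$. Since $\Gamma\ge0$ on $\LC$ and $[-1,1]^d\subseteq B$, Lemma \ref{lem:flux} gives
\begin{align}
\E_P\int_{[-1,1]^d}\Gamma(\mu_{P,t})\dd t\le C\beta\ell^{2d}\label{eq:intP}
\end{align}
for every continuous convex $W:[-1,1]^d\to[0,L]$.

\emph{Step 2: approximating $\mu$ by the family (\ref{eq:family}).} Log-concave densities are bounded. We may thus write the density of $\mu$ as a multiple of $e^{-V_0}$, where $V_0$ is convex, $\inf V_0=0$, and $V_0=+\infty$ outside $Q_s$. Choose
\[
W(y)=\inf_z\big\{V_0(z)+\|y-z\|/\beta\big\}.
\]
This function is convex and Lipschitz. It satisfies $W\le V_0$, and $0\le W\le L$ on $[-1,1]^d$. Extend $V$ by $+\infty$ outside $P$. Since $V=W$ on $Q_s$, we have $W\le V\le V_0$ everywhere.

For $u>0$, the set $\{W<u\le V_0\}$ lies outside the convex set $\{V_0<u\}\subseteq Q_s$, but within distance $\beta u$ of it. Its intersection with $\Omega$ has volume at most $C\beta u$. This follows from Steiner's formula if $\beta u\le1$, and is trivial otherwise. Consequently,
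\[
0\le\int\big(e^{-V}-e^{-V_0}\big)\le\int_\Omega\big(e^{-W}-e^{-V_0}\big)=\int_0^\infty e^{-u}\operatorname{vol}\big(\Omega\cap\{W<u\le V_0\}\big)\dd u\le C\beta .
\]
Uniformly in $P$ and $t\in[-1,1]^d$, the densities of $\mu_t$ and $\mu_{P,t}$ are therefore bounded by $C$ and are at $L^1$ distance at most $C\beta$. It follows that their means differ by at most $C\beta$, and that their $n$-fold product densities are at $L^2$ distance at most $C\sqrt\beta$. Both measures are supported in $Q_{s'}$. By the definition of $\Gamma$, the Cauchy--Schwarz inequality and (\ref{eq:twoR}),
\[
|\Gamma(\mu_t)-\Gamma(\mu_{P,t})|\le C\sqrt\beta\,\Big(\int_{Q_{s'}^n}\|g\|^2\dd x\Big)^{1/2}\le C\beta\ell^{3d/2}.
\]
Combining this with (\ref{eq:intP}), we obtain
\begin{align}
\int_{[-1,1]^d}\Gamma(\mu_t)\dd t\le C\beta\ell^{2d}.\label{eq:intmu}
\end{align}

\emph{Step 3: from the integral to the value at $t=0$.} Let $X_0$ be one more independent copy of $X$, and define
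\[
\varphi(t)\equiv\big(\E_\mu e^{\langle t,X\rangle}\big)^{n+1}\Gamma(\mu_t)=\E_\mu\Big[\big(\eta-2\langle\Xb-X_0,g\rangle\big)\,e^{\langle t,X_0+\dots+X_n\rangle}\Big].
\]
Each $\mu_t$ belongs to $\LC$, so $\varphi\ge0$. By (\ref{eq:intmu}), $\int_{[-1,1]^d}\varphi\le C\beta\ell^{2d}$.

Let $N=\lceil\ell\rceil$, and let $q$ be the Taylor polynomial of $\varphi$ at $0$ of total degree $N-1$. For $t\in[-1,1]^d$, the exponent in the last display has absolute value at most $a=d(n+1)$. By (\ref{eq:basic}), the factor multiplying the exponential has $L^1$ norm at most $C$. Hence, on $[-1,1]^d$,
\[
|\varphi-q|\le C\,\frac{a^Ne^a}{N!}\le Ce^{-N}\le C\beta .
\]
Finally, expand $q$ in products of the Legendre polynomials $\mathsf P_j$, which satisfy $|\mathsf P_j|\le1$ on $[-1,1]$. This gives
\[
\Gamma(\mu)=q(0)=\int_{[-1,1]^d}q(t)\prod_{i=1}^d\Big(\sum_{j=0}^{N-1}\big(j+\tfrac12\big)\mathsf P_j(0)\mathsf P_j(t_i)\Big)\dd t\le N^{2d}\int_{[-1,1]^d}|q|\dd t\le C\beta\ell^{4d}.\qedhere
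\]
\end{proof}

\end{document}
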